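# A Ball of Starting Points in Kantorovich's Majorants Principle, Optimal for Power Series Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kantorovich's majorant condition at a point $x_0$ ensures that Newton's method converges from $x_0$. We show that, under the same hypotheses, the method converges to the same solution from every point of a ball $B(x_0,\rho_*)$ whose radius is determined by a scalar recursion. When the first root of the majorant function is simple, $\rho_*$ exceeds the radius in the robust Kantorovich theorem of Ferreira and Svaiter. When the majorant is a power series with nonnegative coefficients from degree two on, as in the Lipschitz and Smale cases, the radius and the a priori error bounds are the best possible over the class of all Banach spaces. For Lipschitz constant $L$ and Kantorovich parameter $h<1/2$, we obtain
$$\rho_*\ge \frac{1}{L\left(\frac32+\log_2\frac1{1-2h}\right)}$$
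in place of $(1-2h)/(4L)$. This bound is asymptotically exact as $h\to0$ and as $h\to1/2$.

AMSC: 49M15, 65J15, 90C30.

## 1 Introduction

Kantorovich's theorem [9] deduces the existence of a zero of an operator $F$, and the convergence of Newton's method to it, from information around one point $x_0$. Its Lipschitz hypothesis can be replaced by a comparison with a scalar majorant function $f$, see [12, 14]. We use the formulation of Ferreira and Svaiter [7, Theorem 2], whose conclusions concern the single Newton sequence that starts at $x_0$.

It is natural to ask from which other points the same hypotheses force convergence. When $x_0$ is itself a zero, the optimal ball is known, see [6, 10, 11, 13]. In the semi-local setting, Ferreira and Svaiter [8, Theorem 2.1] proved convergence, also for inexact steps, from every point of $B(x_0,\beta/2)$, where $\beta=\sup(-f)$. Their proof verifies a majorant condition at the new starting point. Related results hold for cone inclusions [5] and on Riemannian manifolds [1]. Balls of starting points also appear in the robust $\alpha$-theorem [2, Chapter 8] and in the work of Ezquerro and Hernández-Verón on auxiliary points [4].

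This paper has two goals. The first is to extend the convergence statement of [7, Theorem 2], with no additional hypothesis, to a ball $B(x_0,\rho_*)$ that is larger than the ball of [8] whenever $\beta>0$. For this we compare the new Newton sequence, step by step, with the one starting at $x_0$. The second is to show that $\rho_*$ is optimal when $f$ is a power series with nonnegative coefficients from degree two on. For such $f$, no theorem that uses only these hypotheses and holds in all Banach spaces can give a larger ball. The gain is largest near the critical case $\beta=0$: under the Lipschitz and Smale conditions, the optimal radius has order $1/\log(1/\beta)$, whereas the radius of [8] has order $\beta$.

The paper is arranged as follows. Subsection 1.1 fixes notation and recalls the results we use. In Section 2 we state and prove the main theorem and study the limit $\beta\to0$. Section 3 treats the Lipschitz and Smale conditions.

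### 1.1 Notation and auxiliary results

Throughout, $X$ and $Y$ are real Banach spaces, and $B(x,r)$ and $B[x,r]$ are the open and closed balls with center $x$ and radius $r$.

**Definition 1.** A continuously differentiable $f:[0,R)\to\mathbb R$ is a *majorant function* if

**h1)** $f(0)>0$ and $f'(0)=-1$;

**h2)** $f'$ is convex and strictly increasing;

**h3)** $f$ has a zero in $(0,R)$.

Let $C\subseteq X$, and let $F:C\to Y$ be continuous, and continuously differentiable on $\operatorname{int}(C)$. We say that $f$ *majorizes $F$ at $x_0$* if $B(x_0,R)\subseteq C$, $F'(x_0)$ is non-singular,
$$\|F'(x_0)^{-1}[F'(y)-F'(x)]\|\le f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)\tag{1}$$
whenever $\|x-x_0\|+\|y-x\|<R$, and
$$\|F'(x_0)^{-1}F(x_0)\|\le f(0).\tag{2}$$

Let $t_*$ be the smallest zero of $f$, and put
$$\bar t=\sup\{t\in[0,R):f'(t)<0\},\qquad \beta=\sup_{[0,R)}(-f).$$
Then $t_*\le\bar t$, $f'<0$ on $[0,\bar t)$, and $f'(\bar t)=0$ if $\bar t<R$. Moreover,
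$$f(t)+\beta=\int_t^{\bar t}|f'(v)|\,dv,\qquad 0\le t<\bar t.\tag{3}$$
The condition

**h4)** $f'(t_*)<0$

is equivalent to $t_*<\bar t$, and also to $\beta>0$.

We write $n_f(t)=t-f(t)/f'(t)$ and $N_F(x)=x-F'(x)^{-1}F(x)$. Newton's method *breaks down* if some iterate lies outside $\operatorname{int}(C)$ or has a singular derivative. The next result is contained in [7, Theorem 2 and the proof of Corollary 9].

**Theorem 1.** *For a majorant function $f$, the sequence $t_0=0$, $t_{k+1}=n_f(t_k)$ increases strictly to $t_*$. If $f$ majorizes $F$ at $x_0$, then $x_{k+1}=N_F(x_k)$ is well defined and converges to a zero $x_*$ of $F$, and*
$$\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad \|x_k-x_0\|\le t_k,\qquad \|x_*-x_k\|\le t_*-t_k.\tag{4}$$

We also need two standard consequences of **h2**. Here $D^-$ denotes the left derivative.

**Proposition 2.** *For $a,c\ge0$ with $a+c<R$, the difference $f'(a+c)-f'(a)$ is nondecreasing in $a$ and in $c$. For $0<r<R$ we have $0<D^-f'(r)<\infty$ and*
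$$f'(v)\ge f'(r)+D^-f'(r)(v-r),\qquad v\in[0,R).\tag{5}$$

## 2 Kantorovich's Theorem on a Ball

We first introduce the recursion that determines the radius. Given a majorant function $f$ and $\rho\ge0$, define
$$r_0=\rho,\qquad r_{k+1}=2t_k-r_k-\frac{2f(t_k)-f(r_k)}{f'(r_k)}\tag{6}$$
as long as $r_k<\bar t$. If $r_k\ge\bar t$, we say that the recursion *stops* at $k$. Proposition 4 below shows that $r_k\ge t_k$, so (6) is meaningful.

Call $\rho$ *admissible* if the recursion never stops and $r_k\to t_*$. The value $\rho=0$ gives $r_k=t_k$ and is admissible. Set
$$\rho_*=\rho_*(f)=\sup\{\rho\ge0:\rho\text{ is admissible}\}.$$
Our main result is the following.

**Theorem 3.** *Let $f$ be a majorant function. Every $\rho\in[0,\rho_*)$ is admissible, and $\rho_*\ge4\beta/5$.*

*Suppose that $f$ majorizes $F$ at $x_0$, that $\rho$ is admissible, and that $\|z_0-x_0\|\le\rho$. Then $z_{k+1}=N_F(z_k)$ is well defined and converges to $x_*$. For all $k$,*
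$$\|z_k-x_0\|\le r_k,\qquad\|z_k-x_k\|\le r_k-t_k,\qquad\|x_*-z_k\|\le t_*+r_k-2t_k,\tag{7}$$
*and*
$$\|x_*-z_{k+1}\|\le\frac{D^-f'(\max\{r_k,t_*\})}{2|f'(r_k)|}\,\|x_*-z_k\|^2.\tag{8}$$
*Under* **h4** *the convergence is Q-quadratic.*

*Assume in addition that*

**h5)** *$f(t)=f(0)-t+\sum_{n\ge2}a_nt^n$ on $[0,R)$, with all $a_n\ge0$.*

*Then (7) and $\rho_*$ are optimal, in the following sense.*

1. *There are an operator $F:B(0,R)\subset\ell^1\to\ell^1$, majorized by $f$ at $x_0=0$, and a unit vector $u$, such that (7) holds with equalities for every $k$, every admissible $\rho$ and $z_0=\rho u$.*
2. *Under* **h4**, *Newton's method for this operator, started at $\rho_*u$, breaks down or diverges.*
3. *For every $\rho>\rho_*$ there is an operator in a finite-dimensional space, majorized by $f$ at a point $x_0$, for which Newton's method breaks down from some point of $B[x_0,\rho]$.*

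**Remark 1.** Reflect the graph of $f$ through the point $(t_k,f(t_k))$. Then $r_{k+1}$ is the Newton iterate of the reflected function at the point $2t_k-r_k$.

For $\rho=0$, (7) and (8) give the a priori bound of [7, Theorem 2] and, under **h4**, its Q-quadratic constant. If one formally puts $f(0)=0$, then $t_k\equiv0$ and (6) becomes the recursion of the local theorem in [6].

In the rest of this section $f$ is a majorant function. Conditions **h4** and **h5** are assumed only where indicated.

### 2.1 The scalar recursion

For $0\le t<t_*$ and $0\le\delta<\bar t-t$, let $d(t)=f(t)/|f'(t)|$ and
$$M(t,\delta)=d(t)[f'(t+\delta)-f'(t)]+\int_0^\delta[f'(t+\delta)-f'(t+v)]\,dv,\qquad m(t,\delta)=\frac{M(t,\delta)}{|f'(t+\delta)|}.\tag{9}$$
We write $d_k=d(t_k)=t_{k+1}-t_k$ and $\delta_k=\delta_k(\rho)=r_k-t_k$.

**Proposition 4.** *Recursion (6) is equivalent to*
$$\delta_0=\rho,\qquad\delta_{k+1}=m(t_k,\delta_k).\tag{10}$$
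*For each $k$, the values of $\rho$ for which $\delta_k$ is defined form an interval that contains $0$ and is open in $[0,\infty)$. On this interval $\delta_k$ is continuous, nondecreasing, and positive for $\rho>0$. In particular, every $\rho\in[0,\rho_*)$ is admissible.*

*Proof.* Put $r=t+\delta$. Since $-d(t)f'(t)=f(t)$, integration gives
$$M(t,\delta)=(d(t)+\delta)f'(r)+2f(t)-f(r).$$
Hence $t+d(t)+m(t,\delta)=2t-r-[2f(t)-f(r)]/f'(r)$, which yields (10). By (9) and **h2**, the function $m(t,\cdot)$ is continuous, nondecreasing, zero at $0$ and positive elsewhere. The other statements follow by induction. $\square$

Admissibility can be certified after finitely many steps.

**Lemma 5.** *If $\delta_j$ is defined and $|f'(t_j)|\delta_j<4\beta/5$ for some $j$, then $\rho$ is admissible.*

*Proof.* We may assume $\rho>0$. Put
$$c=|f'(t_j)|\delta_j,\qquad\theta=\max\Big\{\frac12,\frac{c}{4(\beta-c)}\Big\}<1.$$
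Suppose that $k\ge j$ and $|f'(t_k)|\delta_k\le c$. By (3),
$$c<f(t_k)+\beta\le|f'(t_k)|(\bar t-t_k),$$
so $r_k<\bar t$.

Let $\ell=D^-f'(r_k)$. Using (5) in (9) and in (3), we get
$$M(t_k,\delta_k)\le\ell\delta_k\Big(d_k+\frac{\delta_k}2\Big),\qquad f(r_k)+\beta\le\int_0^{|f'(r_k)|/\ell}\big(|f'(r_k)|-\ell v\big)\,dv=\frac{f'(r_k)^2}{2\ell}.$$
Also $|f'(r_k)|\le|f'(t_k)|$, and convexity gives $f(r_k)\ge f(t_k)-c$. Therefore
$$\frac{\delta_{k+1}}{\delta_k}\le\frac{|f'(r_k)|(d_k+\delta_k/2)}{2(f(r_k)+\beta)}\le\frac{f(t_k)+c/2}{2f(t_k)+2(\beta-c)}\le\theta.$$
In particular $|f'(t_{k+1})|\delta_{k+1}\le c$. By induction, the recursion never stops and $\delta_k\to0$. $\square$

**Corollary 6.** *We have $\rho_*\ge4\beta/5$. Under* **h4**, *the recursion with $\rho=\rho_*$ either stops with $r_k=\bar t$, or never stops and satisfies $\delta_k\ge4\beta/5$ for all $k$.*

*Proof.* The first claim follows from Lemma 5 with $j=0$.

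Assume **h4**. An admissible $\rho$ satisfies the hypothesis of Lemma 5 for some $j$, and by continuity so do slightly larger values. Thus $\rho_*$ is not admissible. If its recursion stops at $k$, letting $\rho\uparrow\rho_*$ shows that $r_k\le\bar t$, so $r_k=\bar t$. Otherwise Lemma 5 gives $\delta_k\ge|f'(t_k)|\delta_k\ge4\beta/5$ for all $k$. $\square$

**Proposition 7.** *For every $\rho>\rho_*$ there is $\rho'\in(0,\rho]$ whose recursion stops at some index $k$ with $r_k=\bar t$.*

*Proof.* We first show that the recursion for $\rho$ stops. Suppose it does not. If **h4** fails, then $t_k\le r_k<\bar t=t_*$, so $\rho$ is admissible, a contradiction.

If **h4** holds, then by monotonicity the recursion for $\rho_*$ does not stop either. Corollary 6 gives $\delta_k^*:=\delta_k(\rho_*)\ge4\beta/5$. For fixed $t$, write $M(t,\delta)=d(t)A(\delta)+J(\delta)$, where
$$A(\delta)=f'(t+\delta)-f'(t),\qquad J(\delta)=\int_0^\delta[A(\delta)-A(v)]\,dv.$$
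The function $A$ is convex and $A(0)=0$. Hence, for $\lambda\ge1$ with $t+\lambda\delta<\bar t$,
$$A(\lambda\delta)\ge\lambda A(\delta),\qquad J(\lambda\delta)\ge\lambda^2J(\delta),\qquad J(\delta)\ge\delta A(\delta)/2.$$
It follows that $\lambda_k=\delta_k(\rho)/\delta_k^*$ satisfies
$$\lambda_{k+1}\ge\lambda_k\Big(1+(\lambda_k-1)\frac{\delta_k^*}{2d_k+\delta_k^*}\Big).$$
Since $\lambda_0>1$, $d_k\to0$ and $\delta_k^*\ge4\beta/5$, we obtain $\delta_k(\rho)\to\infty$. This contradicts $r_k<\bar t$.

So the recursion for $\rho$ stops at some index $j$. By Proposition 4, the starting values whose recursion does not stop at any index up to $j$ form an interval $[0,\rho')$ with $0<\rho'\le\rho$. The recursion for $\rho'$ stops at some $k\le j$, and continuity from the left gives $r_k=\bar t$. $\square$

### 2.2 Convergence

In this subsection $f$ majorizes $F$ at $x_0$. The following estimates are standard, see [7, 8].

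**Proposition 8.**

1. *If $\|x-x_0\|\le a$, $\|y-x\|\le c$ and $a+c<R$, then*
$$\|F'(x_0)^{-1}[F'(y)-F'(x)]\|\le f'(a+c)-f'(a).$$
2. *If $\|z-x_0\|\le r<\bar t$, then $F'(z)$ is non-singular and $\|F'(z)^{-1}F'(x_0)\|\le1/|f'(r)|$.*
3. *For $0<p<R$, the map $F'(x_0)^{-1}F'$ is Lipschitz on $B[x_0,p]$ with constant $D^-f'(p)$.*

*Proof.* Item 1 follows from (1) and Proposition 2. It gives $\|F'(x_0)^{-1}F'(z)-I\|\le1+f'(r)<1$, so item 2 follows from Banach's lemma.

For item 3, divide a segment contained in $B(x_0,p)$ into pieces of a length $c$ so small that the segment lies in $B[x_0,p-c]$. By item 1 and (5), the increment on each piece is at most $f'(p)-f'(p-c)\le cD^-f'(p)$. Add these bounds, and pass to the closed ball by continuity. $\square$

The next lemma compares the Newton iterates at two points. Its hypothesis on $x$ says that $x$ lies in the region $K(t)$ of [7]. Nothing is assumed about $F(z)$.

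**Lemma 9.** *Let $0\le t<t_*$ and $0\le\delta<\bar t-t$. If*
$$\|x-x_0\|\le t,\qquad\|N_F(x)-x\|\le d(t),\qquad\|z-x\|\le\delta,$$
*then $\|N_F(z)-N_F(x)\|\le m(t,\delta)$.*

*Proof.* Both $F'(x)$ and $F'(z)$ are non-singular by Proposition 8. Since $F'(x)(N_F(x)-x)=-F(x)$, we have
$$F'(z)[N_F(x)-N_F(z)]=[F'(z)-F'(x)](N_F(x)-x)+\big[F(z)-F(x)-F'(z)(z-x)\big].\tag{11}$$
The last bracket equals
$$-\int_0^1[F'(z)-F'(x+s(z-x))](z-x)\,ds.$$
Multiply (11) by $F'(x_0)^{-1}$. Apply item 1 of Proposition 8 to the first term with $(a,c)=(t,\delta)$, and to the integrand with $(a,c)=(t+s\delta,(1-s)\delta)$. The norm of the right-hand side is then at most
$$d(t)[f'(t+\delta)-f'(t)]+\int_0^1[f'(t+\delta)-f'(t+s\delta)]\,\delta\,ds=M(t,\delta).$$
Item 2 of Proposition 8, with $r=t+\delta$, completes the proof. $\square$

**Corollary 10.** *If $\rho$ is admissible and $\|z_0-x_0\|\le\rho$, then $\{z_k\}$ is well defined, converges to $x_*$, and satisfies (7) and (8). Under* **h4** *it converges Q-quadratically.*

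*Proof.* Suppose that $\|z_k-x_k\|\le\delta_k$, which is true for $k=0$. By (4), $\|z_k-x_0\|\le r_k<\bar t$, so $z_{k+1}$ is defined. Lemma 9, (4) and (10) give $\|z_{k+1}-x_{k+1}\|\le\delta_{k+1}$. This proves the first two inequalities of (7). The third follows from the second and (4), and it implies $z_k\to x_*$.

Next,
$$F'(z_k)(z_{k+1}-x_*)=F(x_*)-F(z_k)-F'(z_k)(x_*-z_k).$$
Both $z_k$ and $x_*$ lie in $B[x_0,p]$ with $p=\max\{r_k,t_*\}<R$. Hence items 2 and 3 of Proposition 8 give (8). Under **h4** the coefficients in (8) are bounded, because $r_k\to t_*<\bar t$. $\square$

### 2.3 Optimality

In this subsection we assume **h5** and put $g(t)=\sum_{n\ge2}a_nt^n$, so that $g'=1+f'$.

Let $X=Y=\ell^1$, with its unit vectors labelled $e_1,e_2,\dots$ and $u_0,u_1,\dots$. For $n\ge2$ we define $B_n$ on $n$-tuples of these vectors. If $p$ is the largest subscript in the tuple, the value of $B_n$ is given by the following table.

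| | $p$ occurs once | $p$ occurs more than once |
|---|---|---|
| all entries are $e$'s | $e_p$ | $e_{p+1}$ |
| some entry is a $u$ | $u_p$ | $-u_{p+1}$ |

The rule for the subscript is the one that defines the Horton–Strahler number of a tree. Its connection with Newton iterates was found by Esparza, Kiefer and Luttenberger, see the survey [3]. Here the vectors $u_k$ and the minus sign serve to make the two terms on the right of (11) point in the same direction.

Since $B_n$ sends tuples of basis vectors to unit vectors, it extends to a symmetric $n$-linear map of norm one on $\ell^1$. We write $x^j$ for $j$ repetitions of an argument $x$. Define
$$F(x)=x-f(0)e_1-\sum_{n\ge2}a_nB_n(x^n),\qquad x\in C=B(0,R).\tag{12}$$
Then $F$ is analytic, $F'(0)=I$, $\|F(0)\|=f(0)$ and $\|F''(x)\|\le f''(\|x\|)$. Integrating the last inequality along a segment gives (1). Thus $f$ majorizes $F$ at $x_0=0$.

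**Lemma 11.** *For the operator (12) we have $x_k=\sum_{i<k}d_ie_{i+1}$. Let $z=x_k+\delta u_k$, with $\delta\ge0$ and $r=t_k+\delta<R$. Then*
$$F'(z)u_{k+1}=-f'(r)u_{k+1}.\tag{13}$$
*If $r<\bar t$, then $N_F(z)=x_{k+1}+m(t_k,\delta)u_{k+1}$.*

*Proof.* Let $x$ be a nonnegative combination of $e_1,\dots,e_k$, with $x=0$ if $k=0$, and let $t=\|x\|$. With the convention $0^0=1$, the table and multilinearity give:

- (a) $B_n(x^{n-1},e_{k+1})=t^{n-1}e_{k+1}$;
- (b) $B_n(x^{n-j},e_{k+1}^j)=t^{n-j}e_{k+2}$ for $j\ge2$;
- (c) $B_n(x^{n-1-j},u_k^j,u_{k+1})=t^{n-1-j}u_{k+1}$ for $j\ge0$;
- (d) $B_n(x^{n-1-j},u_k^j,e_{k+1})=t^{n-1-j}u_{k+1}$ for $j\ge1$;
- (e) $B_n(x^{n-j},u_k^j)=-t^{n-j}u_{k+1}$ for $j\ge2$.

We prove by induction that $x_k=\sum_{i<k}d_ie_{i+1}$ and $F(x_k)=-f(t_k)e_{k+1}$. This is clear for $k=0$. If it holds for $k$, then $\|x_k\|=t_k$, and (a) gives $F'(x_k)e_{k+1}=-f'(t_k)e_{k+1}$. Hence $x_{k+1}=x_k+d_ke_{k+1}$. By (b),
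$$\begin{aligned}F(x_{k+1})&=F(x_{k+1})-F(x_k)-F'(x_k)(x_{k+1}-x_k)\\&=-[g(t_{k+1})-g(t_k)-g'(t_k)d_k]\,e_{k+2}=-f(t_{k+1})e_{k+2},\end{aligned}$$
which completes the induction.

Now expand in powers of $\delta$. Identity (c) gives (13), and (d) gives
$$[F'(z)-F'(x_k)](x_{k+1}-x_k)=-d_k[f'(r)-f'(t_k)]\,u_{k+1}.$$
In the next expression the terms of degree one in $\delta$ cancel, so (e) gives
$$\begin{aligned}F(z)-F(x_k)-F'(z)(z-x_k)&=\sum_{n\ge2}a_n\sum_{j=2}^n(j-1)\binom nj\delta^jB_n(x_k^{n-j},u_k^j)\\&=-[\delta g'(r)-g(r)+g(t_k)]\,u_{k+1}.\end{aligned}$$
The last bracket equals the integral in (9) with $t=t_k$. Therefore, if $r<\bar t$, identity (11) reads
$$F'(z)[x_{k+1}-N_F(z)]=-M(t_k,\delta)u_{k+1}.$$
Since $F'(z)$ is non-singular, (13) gives the last claim. $\square$

**Corollary 12.** *Items 1–3 of Theorem 3 hold, with $u=u_0$.*

*Proof.* Start at $z_0=\rho u_0$. By Lemma 11 and (10),
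$$z_k=x_k+\delta_ku_k\tag{14}$$
whenever $\delta_k$ is defined. Since $x_*=\sum_{i\ge0}d_ie_{i+1}$, computing the $\ell^1$ norms gives equality in (7). This proves item 1.

Suppose that $r_k=\bar t$. If $\bar t=R$, then $z_k\notin C$. If $\bar t<R$, then $F'(z_k)u_{k+1}=0$ by (13). In both cases the method breaks down. Suppose instead that $\delta_k\ge4\beta/5>0$ for all $k$. Then $\|z_{k+1}-z_k\|\ge8\beta/5$ by (14), so the method diverges. Item 2 now follows from Corollary 6.

For item 3, take $\rho'$ and $k$ from Proposition 7, and let $z_0=\rho'u_0$. Let $P$ be the coordinate projection onto the span $E$ of the basis vectors with subscript at most $k+1$. Since $\|P\|=1$, the restriction $\widetilde F$ of $PF$ to $C\cap E$ is majorized by $f$ at $0$.

The points $z_0,\dots,z_k$ in (14) belong to $E$. Applying $P$ to their Newton equations shows that they also satisfy the Newton equations of $\widetilde F$. By Proposition 8, $\widetilde F'(z_i)$ is non-singular for $i<k$, so these points are the Newton iterates of $\widetilde F$. As above, either $z_k\notin C$ or $\widetilde F'(z_k)u_{k+1}=0$. $\square$

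Proposition 4 and Corollaries 6, 10 and 12 together prove Theorem 3.

### 2.4 The limit case

We now determine how the radius behaves as a smooth majorant approaches one with a double root.

**Theorem 13.** *Let $f$ be a majorant function of class $C^3$ with $f'(t_*)=0$. Then $\rho_*(f)=0$. If moreover $f''(0)>0$, the numbers*
$$\kappa_k=\frac{t_*-t_k}{\prod_{j<k}n_f'(t_j)}$$
*converge to some $\kappa\in(0,\infty)$, and*
$$\lim_{\beta\downarrow0}\ \rho_*(f-\beta)\,\log_2\frac1\beta=\kappa.$$

*Proof.* For $0\le\beta<f(0)$, the function $f-\beta$ is a majorant function with minimum $-\beta$, attained at the root $\bar t<R$ of $f$. In this proof $t_k$, $d_k$ and $\delta_k$ refer to $f-\beta$, and a superscript $0$ indicates the case $\beta=0$. For $\rho>0$ put
$$s_k=\bar t-t_k,\qquad q_k=\frac{d_k}{s_{k+1}},\qquad w_k=\frac{s_k}{\delta_k},\qquad\varepsilon_k=s_k+\frac\beta{s_k^2}.$$
The recursion continues past $k$ exactly when $w_k>1$.

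*Step 1: the recursion for $w_k$.* If $w_k>1$, the mean value theorems give
$$M(t_k,\delta_k)=\int_0^{\delta_k}(d_k+v)f''(t_k+v)\,dv=f''(\xi)\,\delta_k\Big(d_k+\frac{\delta_k}2\Big)\tag{15}$$
and $|f'(r_k)|=f''(\xi')(s_k-\delta_k)$, with $\xi\in[t_k,r_k]$ and $\xi'\in[r_k,\bar t]$. Consequently,
$$w_{k+1}=\frac{f''(\xi')}{f''(\xi)}\cdot\frac{2w_k(w_k-1)}{2q_kw_k+1+q_k}.\tag{16}$$

Let $\ell=f''(\bar t)>0$. On $[t_k,\bar t]$ we have $f''=\ell+O(s_k)$. For small $\varepsilon_k$, Taylor's formula applied to $d_k=(f(t_k)-\beta)/|f'(t_k)|$ gives $d_k/s_k=\frac12+O(\varepsilon_k)$, and so $q_k=1+O(\varepsilon_k)$. The quotient $(2w+2)/(2qw+1+q)$ lies between $1$ and $1/q$, and $w(w-1)/(w+1)=w-2+2/(w+1)$. Hence there are constants $\bar\varepsilon,A>0$, depending only on $f$, such that $\varepsilon_k\le\bar\varepsilon$ implies
$$s_{k+1}\le\tfrac23s_k,\qquad|\ln(2s_{k+1}/s_k)|\le A\varepsilon_k,\tag{17}$$
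and, if also $w_k>1$,
$$w_{k+1}=\mu_k\Big(w_k-2+\frac2{w_k+1}\Big),\qquad|\ln\mu_k|\le A\varepsilon_k.$$

Consider a range of consecutive indices, starting at $K$, on which $\varepsilon_k\le\bar\varepsilon$, $w_k>1$ and $A\sum\varepsilon_k\le\ln\Lambda$. Put $P_k=\prod_{K\le j<k}\mu_j$ and $v_k=w_k/P_k$. For $k$ in this range, $P_k$ and $P_{k+1}$ lie in $[\Lambda^{-1},\Lambda]$, and
$$v_k-v_{k+1}=\frac1{P_k}\Big(2-\frac2{w_k+1}\Big)\in[\Lambda^{-1},2\Lambda].\tag{18}$$

*Step 2: the case $\beta=0$.* Here $\varepsilon_k=s_k^0\to0$, so $\sum\varepsilon_k<\infty$ by (17). If some $\rho>0$ were admissible, (18) would hold for all large $k$ with a fixed $\Lambda$. This is impossible because $v_k>0$. Hence $\rho_*(f)=0$.

From now on assume $f''(0)>0$. Then $n_f'=ff''/(f')^2$ is positive on $[0,\bar t)$, and $n_f'(t_k^0)=\frac12+O(s_k^0)$. By (17), $\kappa_{k+1}/\kappa_k=1+O(s_k^0)$. So $\kappa_k$ has a finite positive limit $\kappa$.

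*Step 3: counting steps for small $\beta>0$.* Fix $0<\varepsilon<\min\{\bar\varepsilon/2,\ell/4\}$, and fix $K$ with $s_K^0<\varepsilon$. For small $\beta$ we have $s_K<\varepsilon$ and $\beta/s_K^2<\varepsilon$. By Taylor's formula at $\bar t$, the limit $\lim_k\beta/s_k^2$ tends to $\ell/2$ as $\beta\to0$. So there is a first index $N>K$ with $\beta/s_N^2\ge\varepsilon$.

For $K\le k<N$ we have $\varepsilon_k<\bar\varepsilon$, and summing two geometric series by means of (17) gives $\sum_{k=K}^{N-1}\varepsilon_k\le5\varepsilon$. We may therefore take $\Lambda=e^{5A\varepsilon}$. From (17) and $s_N^2\le\beta/\varepsilon<s_{N-1}^2$ we obtain
$$2(N-K)=\log_2(1/\beta)+O(1)\qquad(\beta\to0).$$

Fix $c>0$ and let $\rho=c/\log_2(1/\beta)$. For small $\beta$ the number $\delta_K$ is defined, and (15) gives $\delta_K/\rho\to\prod_{j<K}n_f'(t_j^0)$ as $\beta\to0$. Thus
$$\frac{w_K}{2(N-K)}\longrightarrow\frac{\kappa_K}c.\tag{19}$$

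*Step 4: the lower bound.* Let $c<\kappa_K/\Lambda$. By (19), $W:=w_K-2\Lambda(N-K)\to\infty$. Once $W>\Lambda$, induction with (18) gives $w_k\ge v_k/\Lambda\ge W/\Lambda>1$ for $K\le k\le N$. In particular $w_N\to\infty$. For small $\beta$ it follows that
$$|f'(t_N)|\delta_N\le\frac{\ell s_N^2}{w_N}\le\frac{\ell\beta}{\varepsilon w_N}<\frac{4\beta}5.$$
By Lemma 5, $\rho$ is admissible.

*Step 5: the upper bound.* Suppose that $\rho$ is admissible. Then (18) holds for $K\le k<N$. It gives $v_k\ge(N-k)/\Lambda$, and so $w_k\ge(N-k)/\Lambda^2$. Summing (18), we find
$$w_K\ge\frac1\Lambda\sum_{k=K}^{N-1}\Big(2-\frac{2\Lambda^2}{N-k}\Big)=\frac{2(N-K)}\Lambda-O(\log N).$$
By (19), this is impossible for small $\beta$ if $c>\Lambda\kappa_K$.

Steps 4 and 5 show that the lower and upper limits of $\rho_*(f-\beta)\log_2(1/\beta)$ lie in $[\kappa_K/\Lambda,\Lambda\kappa_K]$. Letting $\varepsilon\to0$ and $K\to\infty$ finishes the proof. $\square$

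**Remark 2.** Under **h5**, Theorems 3 and 13 show that **h4** is necessary and sufficient for the hypotheses of [7, Theorem 2] to guarantee convergence from a neighborhood of $x_0$ in every Banach space. If **h4** fails, Newton's method for the operator (12) breaks down from points arbitrarily close to $x_0$, by Proposition 7 and the proof of Corollary 12.

## 3 Final Remarks

We end by applying the results to the two classical majorants.

**Theorem 14 (Lipschitz condition).** *Let $L,\eta>0$ and $R>1/L$. Let $F:B(x_0,R)\to Y$ be continuously differentiable, with $F'(x_0)$ non-singular. Suppose that*
$$\|F'(x_0)^{-1}[F'(y)-F'(x)]\|\le L\|y-x\|\quad\text{on }B(x_0,R),\qquad\|F'(x_0)^{-1}F(x_0)\|\le\eta,$$
*and that $h=L\eta<1/2$. Let $\rho_*$ be the radius associated with $f(t)=\eta-t+Lt^2/2$.*

*Then Newton's method converges Q-quadratically to $x_*$ from every point of $B(x_0,\rho_*)$, and no larger radius is valid for all such operators in all Banach spaces. Moreover,*
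$$\frac1{\frac32+\log_2\frac1{1-2h}}\le L\rho_*\le\frac23.\tag{20}$$
*The ratio of $L\rho_*$ to the left-hand side tends to $1$ as $h\to0$ and as $h\to1/2$.*

*Proof.* The function $f$ majorizes $F$ and satisfies **h4** and **h5**. The operator (12) and its finite-dimensional versions have $L$-Lipschitz derivatives. So Theorem 3 gives convergence and optimality.

To prove (20), rescale so that $L=1$, and put $\Delta=1-2h$. Define $s_k$, $q_k$ and $w_k$ as in the proof of Theorem 13, with $\bar t=1$. Since $f(t_k)=(s_k^2-\Delta)/2$, we have
$$q_k=\frac{s_k^2-\Delta}{s_k^2+\Delta}\in(0,1).$$
Let $b_k=\log_2(s_k^2/\Delta)>0$. As $s_k=(1+q_k)s_{k+1}$,
$$b_k>b_k-b_{k+1}=2\log_2(1+q_k)\ge2q_k.$$

Formula (16) holds with first factor $1$. The identity
$$2w(w-1)-(w-2q)(2qw+1+q)=(1-q)\,w\,(2w-3-4q)+2q(1+q)$$
therefore shows that $w_{k+1}\ge w_k-2q_k$ whenever $w_k\ge\frac32+2q_k$. Consequently,
$$w_k-b_k\ge\tfrac32\quad\Longrightarrow\quad w_{k+1}-b_{k+1}\ge w_k-b_k.$$

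Let $\rho>0$ be smaller than the left-hand side of (20). Then $\omega:=w_0-b_0>3/2$, and so $w_k\ge\omega$ for all $k$. Thus the recursion never stops, and $s_k-\delta_k\ge\sqrt\Delta/3$. Hence
$$\frac{\delta_{k+1}}{\delta_k}=\frac{d_k}{s_k-\delta_k}+\frac1{2(w_k-1)}\le\frac{3d_k}{\sqrt\Delta}+\frac1{2(\omega-1)}.$$
The right-hand side has a limit smaller than $1$, so $\rho$ is admissible.

On the other hand, $\delta_{k+1}\ge\delta_k^2/(2(1-\delta_k))\ge\delta_k$ whenever $\delta_k\ge2/3$ and $\delta_{k+1}$ is defined. So no $\rho\ge2/3$ is admissible. This proves (20), which also gives the limit as $h\to0$.

For $h\to1/2$, apply Theorem 13 to $(1-t)^2/2$ with $\beta=\Delta/2$. For this function $n_f'\equiv1/2$ and $t_*-t_k=2^{-k}$, so $\kappa=1$. $\square$

For example, when $h=0.499$ the radius $\beta/2$ of [8] is $0.0005/L$, while (20) gives $\rho_*>0.095/L$.

**Theorem 15 (Smale's condition).** *Let $\gamma,\eta>0$, and let $F:B(x_0,1/\gamma)\to Y$ be analytic, with $F'(x_0)$ non-singular. Suppose that*
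$$\Big\|\frac{F'(x_0)^{-1}F^{(n)}(x_0)}{n!}\Big\|\le\gamma^{n-1}\quad(n\ge2),\qquad\|F'(x_0)^{-1}F(x_0)\|\le\eta,$$
*and that $\alpha=\gamma\eta<3-2\sqrt2$. Let $\rho_*$ be the radius associated with $f(t)=\eta-2t+t/(1-\gamma t)$.*

*Then Newton's method converges Q-quadratically to $x_*$ from every point of $B(x_0,\rho_*)$, and no larger radius is valid for all such operators in all Banach spaces. Moreover,*
$$\lim_{\alpha\uparrow3-2\sqrt2}\ \gamma\rho_*\,\log_2\frac1{3-2\sqrt2-\alpha}=\sqrt2-1.$$

*Proof.* It is known that $f$ majorizes $F$ at $x_0$ under these hypotheses, see [12] and [7, proof of Theorem 15]. The function $f$ satisfies **h4**, and it satisfies **h5** with $a_n=\gamma^{n-1}$. Since $\|B_n\|=1$, the operators of Subsection 2.3 satisfy the present hypotheses. So Theorem 3 gives convergence and optimality.

For the limit, rescale so that $\gamma=1$. At $\alpha=3-2\sqrt2$ the majorant is $f(t)=2(\bar t-t)^2/(1-t)$, with $\bar t=1-1/\sqrt2$. Its Newton map satisfies
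$$\frac1{\bar t-n_f(t)}+\sqrt2=2\Big(\frac1{\bar t-t}+\sqrt2\Big).$$
Put $s_k=\bar t-t_k$. Iterating this identity gives $1/s_k+\sqrt2=2^k(1/s_0+\sqrt2)$, and differentiating it gives $n_f'(t_k)=2s_{k+1}^2/s_k^2$. Hence
$$\kappa_k=\frac{s_0^2}{2^ks_k}\longrightarrow s_0(1+\sqrt2\,s_0)=\sqrt2-1.$$
Theorem 13, with $\beta=3-2\sqrt2-\alpha$, gives the result. $\square$

Two questions are not settled here. For majorant functions that do not satisfy **h5**, we have proved that $\rho_*$ is a radius of convergence, but not that it is the largest one. Also, our optimality statements refer to the class of all Banach spaces, or of all finite-dimensional normed spaces. They do not exclude a larger radius in a prescribed space, such as a Hilbert space.
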